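# On The Exact Cost Of Recovering A Latent Factor By Draining A Firing Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent factor switches on $k$ unknown bits among $n$, while other factors, with an arbitrary joint law, act on the same grid. How many labelled observations does it take to build an identificator that is as pure, up to $\eta$, as the conjunction of these bits? The draining procedure of Gouedard has an error exponent quadratic in the purity gap. We give a one-pass draining with coupled edges whose exponent is linear in $\eta$ and which needs no gap. It uses about $k\log(n/k)/\mathcal R$ observations for an explicit rate $\mathcal R$. For small $\eta$ and large $n/k$, no procedure can use fewer, leading constant included.

## 1 Introduction

This paper strengthens the two theorems of Gouedard [1] on the draining of a firing graph. Section 2 sets up the framework. Section 3 gives a new draining rule and analyses it for an arbitrary distribution of the grid. Section 4 studies a signal plus noise model on which no procedure does better.

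Theorems 3.1 and 3.2 of [1] bound the probability of losing the bits whose purity coefficient is below a target $\omega$, and of keeping a bit whose purity is above it. If no purity lies within a small gap $\delta$ of $\omega$, the bound for an edge with $T$ feedbacks is $\exp(-\Theta(T\delta^2))$. Bits are evaluated one at a time and recall is not controlled. The choice of $\omega$ and the effect of sampling are left open in the generic case. We obtain the following.

- For a tolerance $\eta$, the exponent becomes of order $T\eta^2/(\alpha+\eta)$. Here $\alpha$ measures the activations missed by the bits we compete with, so $\alpha=0$ for the factor's signature. The bound holds against conjunctions of $k$ bits, needs no gap, and costs $O(n)$ operations per instant (Theorem 3.1).
- The target $\omega$ can be replaced by a prescribed recall (Theorem 3.2). The output of Theorem 3.1 can be made deterministic (Theorem 3.3).
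- The order of the exponent is optimal, and selecting individually pure bits cannot reach it (Proposition 3.4).
- The number of instants in Theorems 3.1 and 3.2 has the optimal leading constant (Theorem 4.1 and Corollary 4.2).

The closest earlier work is Littlestone's Winnow [2] and its randomized version by Auer and Warmuth [3]. Our multiplicative update, ramp output and potential come from them, and unequal prices for the two kinds of mistakes appear in [4]. The bounds of [3, 5] charge for all errors of the reference conjunction, including its false activations. When these have constant probability, as in the models of [1], those bounds require order $k\log(n/k)/\eta^2$ instants. Our bound does not depend on false activations.

Valiant's elimination [6] also tolerates false activations, as is required in reliable learning [7], but it needs order $n/\eta$ instants. Rates of order $1/T$ are known under noise conditions [8] or with abstention [9], neither of which we assume. For Neyman–Pearson learners that return a member of a sufficiently rich class, the rate is $T^{-1/2}$ [10]. To our knowledge the exact threshold found here, and its attainment in one pass, are new.

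We also borrow three proof ideas: the use of exponential supermartingales for averaged online predictors [11], the two-step form of Audibert's star algorithm [12], and the all-or-nothing behaviour of planted models [13, 14].

We use the following notations:

- $\mathcal G$ the measure grid and $f$ the target factor.
- $\mathcal G(f)$ the signature of $f$, whose bits are active whenever $f$ is.
- $I$ the pre-selected bits, $S$ the sampled bits, and $n=|S|$.
- $\bar x=1-x$ for any quantity $x$. A bit $b$ is *silent* when $\bar x_b=1$.
- $\log$ the natural logarithm, with $0\log0=0$.

## 2 Definitions And Properties

### 2.1 Statistical definitions

The sets $I$ and $S$ are fixed before draining. We keep only the instants at which all bits of $I$ are active, and all probabilities are conditional on this event. At instant $t$ we observe the states $X_t\in\{0,1\}^S$ of the sampled bits and the state $Y_t\in\{0,1\}$ of $f$.

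As in the proofs of [1], the pairs $(X_t,Y_t)$ are i.i.d., and the tuning may depend on $\pi=\mathbb P(Y=1)\in(0,1)$. Nothing is assumed about the dependence between bits. From now on $T$ counts instants.

### 2.2 Firing Graph

An *identificator* is a function $h:\{0,1\}^S\to[0,1]$, the probability of firing on a given state. For positive edge weights $w=(w_b)_{b\in S}$ and $l>0$, put
$$u_w(x)=\sum_{b\in S}w_b\bar x_b,\qquad h_w(x)=\max\big(0,\,1-u_w(x)/l\big).$$
A *threshold vertex* is an identificator $\mathbf 1\{u_w(x)<y\}$. It fires when its weighted input $\sum_b w_bx_b$ exceeds the level $\sum_bw_b-y$. Thus $h_w$ is a threshold vertex with $y$ drawn uniformly from $(0,l)$. Unlike in [1], the weights take part in the forward pass.

### 2.3 Evaluation of bits

Following [1], the recall, precision and purity coefficients of $h$ are
$$\mu_h=\mathbb E[h(X)\mid Y=1],\qquad \nu_h=\mathbb E[h(X)\mid Y=0],\qquad \omega_h=\nu_h/\mu_h .$$
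The unconditional coefficients of the joint vertex "$I$ and $h$" are these numbers multiplied by those of $I$. A target purity for the joint graph is therefore equivalent to a target $\omega>0$ for $h$. The *cost* of $h$ is the affine functional
$$C_\omega(h)=\nu_h+\omega\bar\mu_h .$$

For $J\subseteq S$, let $\mu_J,\nu_J$ be the coefficients of the conjunction $\prod_{b\in J}x_b$, and let $r_J(x)=\sum_{b\in J}\bar x_b$. The *defect* and the *reference cost* of $J$ are
$$\alpha_J=\mathbb E\big[2^{r_J(X)}-1\mid Y=1\big],\qquad C^+_\omega(J)=\nu_J+\omega\alpha_J .$$
If at most one bit of $J$ lies outside $\mathcal G(f)$, then $\alpha_J=\bar\mu_J$, so $C_\omega^+(J)$ is exactly the cost of the conjunction. This covers every vertex in the theorems of [1]. If $J\subseteq\mathcal G(f)$, then $\alpha_J=0$ and $C^+_\omega(J)$ is the purity of $J$.

Given $\alpha\ge0$ and $\eta>0$, set
$$\rho=\frac{\pi}{\bar\pi\omega},\quad \phi=\frac{\rho}{1+\rho},\quad \Lambda=2+\log(1+\rho),\quad A=\pi\alpha,\quad H=\bar\pi\eta,\quad B=\frac A\rho+H .$$
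The number $\phi$ is the precision associated with purity $\omega$ in [1]. We define the *rate*
$$\mathcal R_\omega(\alpha,\eta)=\Psi(A,B),\qquad \Psi(A,B)=A\log\frac{A}{\phi(A+B)}+B\log\frac{B}{\bar\phi(A+B)} .\tag{1}$$
The function $\Psi$ is continuous and homogeneous of degree one. Note that $\mathcal R_\omega(0,\eta)=\bar\pi\eta\log(1+\rho)$ is linear in $\eta$.

### 2.4 Properties

The following facts are proved in Appendix A.

**Cost and purity.** We have $C_\omega(h)<\omega$ if and only if $\mu_h>0$ and $\omega_h<\omega$. In that case
$$\omega_h\le C_\omega(h),\qquad \mu_h\ge1-C_\omega(h)/\omega .\tag{2}$$

**Size of the rate.**
$$\frac\Lambda4\,\frac{(\phi H)^2}{A+\phi H}\le\mathcal R_\omega(\alpha,\eta)\le(1+\rho)\frac{(\phi H)^2}{A+\phi H},\tag{3}$$
$$\mathcal R_\omega(\alpha,t\eta)\ge t^2\,\mathcal R_\omega(\alpha,\eta)\qquad(0<t\le1).\tag{4}$$
For fixed $\pi$ and $\omega$, the rate is thus of order $\eta^2/(\alpha+\eta)$.

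**Tuning.** For $0<\gamma\le1/2$, define in turn
$$\begin{gathered}
\theta=\frac{\gamma}{3\Lambda},\quad p=\frac{(1-\theta)H}{A+B},\quad \lambda=\log(1+\rho p),\quad \kappa=-\log(1-p),\quad \zeta=\frac{\theta\lambda}{\phi},\\
q=(1-\zeta)\rho p,\quad a=(1-2\zeta)\theta\lambda,\quad l=\frac{\log(1+a)}{\theta q},\quad \chi=e^{\theta\kappa}-1 .
\end{gathered}\tag{5}$$
These numbers are positive, $p<1$, and
$$(1+q)^{-\theta}\le1-a,\qquad e^{-\theta pl}\le1-a/\rho,\qquad a/\rho\le\chi\le1,\tag{6}$$
$$aB-\chi A\ge(1-\gamma)\,\theta\,\mathcal R_\omega(\alpha,\eta).\tag{7}$$

**Deviation.** Let $\hat m$ be the average of $T$ i.i.d. variables in $[0,1]$ with mean $m$. For $0<\xi\le1$ and $z>0$,
$$\mathbb P\big(|\hat m-m|>\xi m+z\big)\le2e^{-T\xi z/3}.\tag{8}$$

**Pair of vertices.** Let $\mathcal V$ be a finite family of $\{0,1\}$-valued identificators containing the constant $1$. Let $0<\xi\le1/4$ and $z>0$. From $T$ instants, two scans of $\mathcal V$ find $v_1,v_2\in\mathcal V$ such that
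$$C_\omega(v_1v_2)\le\min_{v\in\mathcal V}C_{(1+12\xi)\omega}(v)+12z,\tag{9}$$
except with probability at most $4|\mathcal V|^2\exp\big(-T\xi z\min(\bar\pi,\pi/\omega)/3\big)$.

## 3 Identification of Latent Factor

### 3.1 Sampling

Our theorems hold for any sampled set $S$. The sampling step of [1] waits for an instant where $f$ and $I$ are active, then keeps each other active bit with probability $p_{\mathcal S}$. With $p_{\mathcal S}=1$, the set $S$ surely contains $\mathcal G(f)\setminus I$. The useless bits that come with it enter our bounds only through $\log n$.

### 3.2 Draining

**Algorithm 1: Coupled draining**

**Input:** $S,N,T,p,q,l$. **Output:** an identificator $\hat h$.

1. Set $w_b\leftarrow N$ for all $b\in S$.
2. For $t=1,\dots,T$, record $h_t=h_w$, then read $(X_t,Y_t)$.
   - If $Y_t=1$, multiply the weight of every silent bit by $1-p$.
   - If $Y_t=0$ and $u_w(X_t)<l$, multiply the weight of every silent bit by $1+q$.
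3. Return $\hat h=\frac1T\sum_{t=1}^Th_t$.

The logarithm of a weight plays the role of the score process of [1]. The test $u_w(X_t)<l$ couples the edges: none is rewarded on an instant that the graph already rejects. To use $\hat h$, one draws a recorded weight vector and a level at random.

### 3.3 Analysis of the algorithm

Let $1\le k\le n$ and $0<N\le1$, and put
$$D=nN+k\log(1/N).$$
The choice $N=k/n$ gives $D=k\log(en/k)$. The choice $N=1/n$ does not require $k$ and gives $D=1+k\log n$.

**Theorem 3.1.** *Let $\omega,\eta>0$, $\alpha\ge0$ and $0<\gamma\le1/2$. Run Algorithm 1 with the tuning (5). For every $J\subseteq S$ with $|J|\le k$ and $\alpha_J\le\alpha$,*
$$\mathbb P\Big(C_\omega(\hat h)\ge C^+_\omega(J)+\eta\Big)\le\exp\Big(-\frac{\gamma}{3\Lambda}\big[(1-\gamma)\,T\,\mathcal R_\omega(\alpha,\eta)-D\big]\Big).$$
*If $C^+_\omega(J)+\eta\le\omega$, then outside this event $\hat h$ has positive recall and $\omega_{\hat h}<C_\omega^+(J)+\eta\le\omega$.*

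**Proof.** The potential
$$\Phi(w)=\sum_{b\in S}w_b-\sum_{b\in J}\log w_b$$
is nonnegative and starts at a value at most $D$. If $\Delta_t$ is its decrease at instant $t$, then $\sum_{t\le T}\Delta_t\le D$.

Fix $t$ and let $w$ be the weights before the update. Write
$$u=u_w(X_t),\quad g=1-h_t(X_t)=\min(1,u/l),\quad r=r_J(X_t),\quad g^*=\min(1,r).$$
We use (6) and the inequality $(1+x)^g\le1+gx$, valid for $x>-1$.

Suppose $Y_t=0$ and $u<l$. Then $\Delta_t=r\log(1+q)-qlg$. Since $e^{\theta ql}=1+a$,
$$e^{-\theta\Delta_t}=(1+q)^{-\theta r}(1+a)^g\le(1-ag^*)(1+ag)\le1+a(g-g^*).$$
If $Y_t=0$ and $u\ge l$, then $\Delta_t=0$ and $g=1$, so $e^{-\theta\Delta_t}\le1+a(g-g^*)$ again.

Suppose $Y_t=1$. Then $\Delta_t=pu-\kappa r$ and $u\ge lg$. The convexity of $x\mapsto(1+x)^r$ on $[0,1]$ gives
$$e^{-\theta\Delta_t}\le\Big(1-\frac a\rho\Big)^g(1+\chi)^r\le\Big(1-\frac{ag}\rho\Big)\big(1+\chi(2^r-1)\big)\le1-\frac{ag}\rho+\chi(2^r-1).$$

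Now condition on the past, which determines $h_t$. The mean of $g-g^*$ given $Y_t=0$ is $\nu_J-\nu_{h_t}$. The mean of $g$ given $Y_t=1$ is $\bar\mu_{h_t}$. Using $\pi/\rho=\bar\pi\omega$, we get
$$\mathbb E\big[e^{-\theta\Delta_t}\mid\text{past}\big]\le1-a\bar\pi\big(C_\omega(h_t)-C^+_\omega(J)\big)+\Big(\chi-\frac a\rho\Big)\pi\alpha_J .$$
Because $\chi\ge a/\rho$ and $\pi\alpha_J\le A$, the right side is at most $e^{-W_t}$, where
$$W_t=a\bar\pi\big(C_\omega(h_t)-C^+_\omega(J)\big)-\Big(\chi-\frac a\rho\Big)A .$$
Hence $\exp\sum_{i\le t}(W_i-\theta\Delta_i)$ is a supermartingale, and $\mathbb E\exp\sum_{t\le T}W_t\le e^{\theta D}$.

The cost is affine. On the event of the theorem, (7) therefore gives
$$\sum_{t\le T}W_t\ge T(aB-\chi A)\ge(1-\gamma)\,\theta\, T\,\mathcal R_\omega(\alpha,\eta).$$
Markov's inequality proves the bound, and the last assertion follows from (2). Q.E.D.

To compare with [1], fix $\pi$ and $\omega$, and take a bit $b$ of recall $\mu$ and purity $\omega-\delta$. Its edge receives order $T\mu$ feedbacks in $T$ instants, so the exponent of [1] is of order $T\mu\delta^2$. Theorem 3.1 applies with $J=\{b\}$, $\alpha=\bar\mu$ and $\eta=\mu\delta$. For $\mu\ge1/2$ its exponent is of order $T\delta^2/(\bar\mu+\delta)$. For a bit of the signature this is $T\delta$, in place of $T\delta^2$.

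For $\mu<1/2$, complement the bits, the label and the output. This replaces $\omega$ by $1/\omega$, divides costs by $\omega$, and turns the defect into $\nu_{\{b\}}\le\omega\mu$. The theorem then gives order $T\mu\delta^2$, as in [1].

The next result removes $\omega$ and prescribes the recall. Define
$$\mathcal R^*=\inf_{\omega>0}\mathcal R_\omega(\alpha,\eta+\omega\varepsilon),\qquad s=\min(\pi\varepsilon,\bar\pi\eta),\qquad\mathcal E=\frac{s^2}{\pi\alpha+s}.$$

**Theorem 3.2.** *Let $\alpha\ge0$, $\varepsilon,\eta\in(0,1]$ and $0<\gamma<1/12$. Assume $(1-12\gamma)T\mathcal R^*\ge D$. Put $\sigma=\gamma\varepsilon/(\alpha+\varepsilon)$ and $m=\lceil\sigma^{-1}\log(2/(\sigma\gamma\eta))\rceil$. There is a procedure that reads $T+\lceil\gamma T\rceil$ instants, runs $m+1$ copies of Algorithm 1, and returns $h$ with the following property. For every $J\subseteq S$ with $|J|\le k$ and $\alpha_J\le\alpha$,*
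$$\mu_h\ge1-\alpha-\varepsilon\qquad\text{and}\qquad\nu_h\le\nu_J+\eta,\tag{10}$$
*except with probability at most $3(m+1)\exp(-\gamma^3T\mathcal E/4)$.*

**Proof.** Let $\beta=\alpha+\varepsilon$, so that $\sigma\beta=\gamma\varepsilon$. For $0\le j\le m$ put
$$\omega_j=\frac{2(1-\sigma)^j}{\sigma\beta},\qquad\eta_j=(1-5\gamma)(\eta+\omega_j\varepsilon).$$
Note that $\omega_m\beta\le\gamma\eta$. On the first $T$ instants, run Algorithm 1 tuned with $(\omega_j,\alpha,\eta_j,\gamma)$, and call its output $\hat h_j$. On the remaining instants, let $M(h)$ be the average of $Y_t(1-h(X_t))/\pi$, which estimates $\bar\mu_h$.

If $M(\hat h_j)\le(1-2\sigma)\beta$ for all $j$, return $\hat h_m$. Otherwise let $j$ be the first index that violates this inequality. If $j=0$, return $\hat h_0$. If $j\geq1$, return the convex combination $h$ of $\hat h_{j-1}$ and $\hat h_j$ with $M(h)=(1-2\sigma)\beta$.

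Let $\mathcal R_j$ be the rate of run $j$. By (4), $\mathcal R_j\ge(1-5\gamma)^2\mathcal R^*$, so $D\le(1-2\gamma)T\mathcal R_j$. For this run,
$$\phi H=(1-5\gamma)(\phi\bar\pi\eta+\bar\phi\pi\varepsilon)\ge s/2,$$
so (3) gives $\mathcal R_j/\Lambda\ge\mathcal E/16$. By Theorem 3.1,
$$\nu_{\hat h_j}+\omega_j\bar\mu_{\hat h_j}\le\nu_J+(1-5\gamma)\eta+\omega_j(1-5\sigma)\beta,\tag{11}$$
except with probability $e^{-\gamma^2T\mathcal E/48}\le e^{-\gamma^3T\mathcal E/4}$.

By (8) with $\xi=\sigma$ and $z=\pi\sigma\beta$, each $h=\hat h_j$ satisfies
$$|M(h)-\bar\mu_h|\le\sigma(\bar\mu_h+\beta),\tag{12}$$
except with probability $2e^{-\gamma^3T\pi\varepsilon^2/(3\beta)}\le2e^{-\gamma^3T\mathcal E/3}$. Assume (11) and (12) for all $j$. Then (12) also holds for convex combinations.

Since $\nu_J+\eta\le2$, (11) gives $\bar\mu_{\hat h_0}\le(1-4\sigma)\beta$. Hence $M(\hat h_0)\le(1-2\sigma)\beta$, and the case $j=0$ does not occur. The output therefore has $M(h)\le(1-2\sigma)\beta$, and (12) gives $\bar\mu_h\le\beta$.

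If no index violates the test, (11) and $\omega_m\beta\le\gamma\eta$ give $\nu_h\le\nu_J+\eta$. Otherwise $M(h)=(1-2\sigma)\beta$, so $\bar\mu_h\ge(1-4\sigma)\beta$ by (12). Applying (11) to $j-1$ and $j$, and using $\omega_j\le\omega_{j-1}$, we obtain
$$\nu_h+\omega_j\bar\mu_h\le\nu_J+\eta+\omega_{j-1}(1-5\sigma)\beta .$$
As $\omega_j(1-4\sigma)\ge\omega_{j-1}(1-5\sigma)$, this yields $\nu_h\le\nu_J+\eta$. Q.E.D.

Take $p_{\mathcal S}=1$ and $J=\mathcal G(f)\setminus I$, of purity $\omega^*$. With $\alpha=0$, the output has recall at least $1-\varepsilon$ and purity at most $(\omega^*+\eta)/(1-\varepsilon)$, without knowledge of $\omega^*$. Since $\log(1+\rho)\ge2\rho/(2+\rho)$, the rate is then
$$\mathcal R^*=\inf_{\rho>0}\Big(\bar\pi\eta+\frac{\pi\varepsilon}\rho\Big)\log(1+\rho)\ge\min(\pi\varepsilon,2\bar\pi\eta).$$

**Theorem 3.3.** *There is $c=c(\pi,\omega)>0$ with the following property. Let $\alpha\ge0$ and $\eta>0$. From $2T$ instants, a procedure of complexity polynomial in $n$ and $T$ returns two threshold vertices such that, for every $J\subseteq S$ with $|J|\le k$ and $\alpha_J\le\alpha$,*
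$$\mathbb P\Big(C_\omega(v_1v_2)\ge C_\omega^+(J)+\eta\Big)\le(e^D+16T^4)\exp\Big(-\frac{cT\eta^2}{\alpha+\eta}\Big).$$
*For $k=1$ the output can be a conjunction of at most two bits, with prefactor $4(n+1)^2$.*

**Proof.** Put $\xi=\eta/(48(\omega\alpha+\eta))$, $z=\eta/48$ and $\omega'=(1+12\xi)\omega$. Then $\omega\le\omega'\le5\omega/4$ and $C^+_{\omega'}(J)\le C_\omega^+(J)+\eta/4$. For $k=1$, apply (9) to the family made of the $n$ bits and the constant $1$.

In general, take $c\le1/2$. We may assume $T\ge4/\eta$, since the bound exceeds $1$ otherwise. Run Algorithm 1 on the first $T$ instants, tuned with $(\omega',\alpha,\eta/4,1/2)$. By Theorem 3.1 and (3), for $c$ small enough,
$$C_{\omega'}(\hat h)<C_\omega^+(J)+\eta/2,$$
except with probability $e^{D-cT\eta^2/(\alpha+\eta)}$.

Consider the $T^2$ vertices $\mathbf 1\{u_w(x)<il/T\}$, where $w$ is a recorded weight vector and $1\le i\le T$. Their average lies between $\hat h$ and $\hat h+1/T$. One of them, $v$, therefore satisfies
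$$C_{\omega'}(v)\le C_{\omega'}(\hat h)+1/T<C^+_\omega(J)+3\eta/4.$$
Add the constant $1$ to this family, so that $|\mathcal V|\le2T^2$, and apply (9) on the last $T$ instants. Q.E.D.

### 3.4 Limit of the generic case

**Proposition 3.4.** *Let $0<\omega<1$, $0\le\alpha\le1/4$ and $0<\eta\le\omega\bar\omega/4$. Consider any procedure that reads $T$ instants of a grid of two bits.*

*(a) For some distribution in which one bit has defect $\alpha$ and cost $\omega-\eta$, the returned identificator has $C_\omega(h)\ge\omega$ with probability at least*
$$\tfrac14\exp\big(-16T\eta^2/(\omega^2(\alpha+\eta))\big).$$

*(b) Suppose the procedure must return a nonempty set of bits, each of purity below $\omega$. For some distribution in which both bits belong to $\mathcal G(f)$ and have purities $\omega\pm\eta$, it fails with probability at least $\frac14\exp(-8T\eta^2/(\omega\bar\omega))$.*

**Proof.** We use Le Cam's inequality [15]. If two laws have affinity $\sum_x\sqrt{P(x)Q(x)}=1-y$, any test based on $T$ samples errs under one of them with probability at least $\frac14(1-y)^{2T}$. This is at least $\frac14e^{-4Ty}$ when $y\le1/2$. In both parts, the second law is obtained by swapping the bits.

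(a) The first law is:

| $x_1x_2$ | $01$ | $10$ | $11$ | $00$ |
|---|---|---|---|---|
| given $Y=1$ | $\alpha$ | $\alpha+2\eta/\omega$ | $1-2\alpha-2\eta/\omega$ | $0$ |
| given $Y=0$ | $\omega\alpha+\eta$ | $\omega\alpha+\eta$ | $\omega-2\omega\alpha-2\eta$ | $\bar\omega$ |

The first bit has defect $\alpha$ and cost $\omega-\eta$. The costs of any $h$ under the two laws average to $\omega+\bar\omega h(00)$, so they cannot both be below $\omega$. Finally,
$$y=\pi\big(\sqrt{\alpha+2\eta/\omega}-\sqrt\alpha\big)^2\le\min\Big(\frac12,\frac{4\eta^2}{\omega^2(\alpha+\eta)}\Big).$$

(b) Given $Y=0$, let the bits be independent and active with probabilities $\omega-\eta$ and $\omega+\eta$. No answer is correct under both laws. The affinity is at least
$$\Big(\sqrt{\omega^2-\eta^2}+\sqrt{\bar\omega^2-\eta^2}\Big)^2\ge1-\frac{2\eta^2}{\omega\bar\omega}.$$
Q.E.D.

Part (a) shows that the exponent of Theorem 3.1 has the best possible order. Part (b) shows that bits must be combined to reach it.

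Theorem 3.1 of [1] also raises the bound for one edge to the power $j$, the number of pure bits sampled. That step treats the edges as independent. With $j$ copies of one bit the scores coincide, so this gain is not available in the generic model. This is why we compared with the bound for one edge.

## 4 Case of signal plus noise

We now show that the constant in Theorem 3.1 is exact, on a variant of the signal plus noise model of [1].

### 4.1 Statistical modelling

Fix $\pi,\gamma\in(0,1)$, $\omega>0$ and $\alpha_0\ge0$. For small $\eta>0$ put
$$\alpha=\alpha_0\eta,\qquad\eta'=(1+\gamma/4)\eta,\qquad s_1=\min(1,1/\omega),\qquad s_0=\omega s_1 .$$
Define probabilities $\tau_1,\tau_0,\tau$ by
$$s_1\big((1+\tau_1)^k-1\big)=\alpha,\qquad s_0\big(1-(1-\tau_0)^k\big)=\omega\alpha+\eta',\qquad\tau=\phi\tau_1+\bar\phi\tau_0 .$$

Take $I=\emptyset$ and $S=\mathcal G$. Fix $k$ disjoint blocks of $\lfloor n/k\rfloor$ bits. The hidden set $J$ contains one bit of each block, chosen uniformly and independently. At each instant, given $Y=y$, a switch $Z\in\{0,1\}$ equals $1$ with probability $s_y$.

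- If $Z=0$, all bits equal $y$.
- If $Z=1$, the bits are independent. Those of $J$ are silent with probability $\tau_y$, and the others with probability $\tau$.

For $\alpha_0=0$, the set $J$ is the signature of $f$.

### 4.2 Evaluation of bits

By construction, $\alpha_J=\alpha$ and $C^+_\omega(J)=s_0-\eta'$. Let $E_y^J$ be the expectation given $J$, $Z=1$ and $Y=y$. Let $E_*$ be the expectation when all bits are independently silent with probability $\tau$. Dropping the contribution of $Z=0$ to the cost, every $h$ satisfies
$$C_\omega(h)\ge s_0\big(1+E_0^Jh-E_1^Jh\big)\ge C_\omega^+(J)+\eta'-\sum_{y=0,1}\big|E_y^Jh-E_*h\big| .\tag{13}$$

We reveal $Z$ to the procedure. For a bit $b$, let $\ell$ be the log-likelihood ratio of "$b\in J$" against "$b\notin J$", based on one observation $(X_b,Y,Z)$. When $b\in J$, its mean is
$$d=\pi s_1\,\mathrm{kl}(\tau_1,\tau)+\bar\pi s_0\,\mathrm{kl}(\tau_0,\tau),$$
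where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws.

All estimates below are uniform in $k$. With $v=(\omega\alpha+\eta')/s_0$, the definitions give
$$\log(1+\alpha/s_1)\le k\tau_1\le\alpha/s_1,\qquad v\le k\tau_0\le-\log(1-v).$$
Hence, as $\eta\to0$,
$$A':=k\pi s_1\tau_1=\pi\alpha\,(1+O(\eta)),\qquad B':=k\bar\pi s_0\tau_0=\bar\pi(\omega\alpha+\eta')(1+O(\eta)).$$
From $\log x\le x-1$ we get
$$\mathrm{kl}(\tau_y,\tau)\le\tau_y\log(\tau_y/\tau)+(\tau-\tau_y)+(\tau-\tau_y)^2/\bar\tau.$$
The linear terms cancel in $d$, because $\pi s_1/(\bar\pi s_0)=\phi/\bar\phi$. Therefore
$$kd\le\Psi(A',B')+O(\eta^2)=\mathcal R_\omega(\alpha,\eta')+o(\eta).$$
By (4), $\mathcal R_\omega(\alpha,\eta')\le(1+\gamma/4)^2\mathcal R_\omega(\alpha,\eta)$. Also, $\mathcal R_\omega(\alpha,\eta)$ is a fixed positive multiple of $\eta$. So there is $\eta_0>0$ such that, for $\eta\le\eta_0$ and all $k$, we have $\tau_0,\tau_1\le1/2$ and
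$$kd\le(1+\gamma)\,\mathcal R_\omega(\alpha,\eta).\tag{14}$$

Finally, $\tau_y/\tau\le1/\min(\phi,\bar\phi)$ and $\tau=O(1/k)$. Thus $\tau_y\log^2(\tau_y/\tau)=O(\tau)$ and $|\log(\bar\tau_y/\bar\tau)|=O(\tau)$. Writing $\sigma_y=(\tau_y-\tau)/\sqrt{\tau\bar\tau}$, we conclude that
$$\mathbb E[\ell^2\mid b\in J]=O(1/k),\qquad k\sigma_y^2=O(1).\tag{15}$$

### 4.3 Identification of factors

**Theorem 4.1.** *In this model, fix $\eta\le\eta_0$. Let any procedure, of any complexity, return an identificator $h$ after reading*
$$T\le(1-\gamma)\,\frac{k\log(n/k)}{\mathcal R_\omega(\alpha,\eta)}$$
*instants. Then $\mathbb P\big(C_\omega(h)\le C_\omega^+(J)+\eta\big)\to0$ as $n/k\to\infty$, uniformly in $k$ and in the procedure.*

**Proof.** Let $L_b$ be the likelihood ratio of bit $b$ over the $T$ instants. The likelihood of $J$ is proportional to $\prod_{b\in J}L_b$. Given the data, the hidden bits of the blocks are therefore independent, with probabilities $\xi_b$ proportional to $L_b$ within each block. Let $\beta_i=\sum_{b\in\text{block }i}\xi_b^2$ and $\beta=\frac1k\sum_i\beta_i\in[0,1]$.

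We first show that $\mathbb E\beta\to0$. In block $i$, let $b^*$ be the hidden bit and let $\hat b$ be the first bit maximizing $L_b$. Then
$$\mathbb E\beta_i\le\mathbb E\,\xi_{\hat b}=\mathbb P(\hat b=b^*).$$
Put $V=(n/k)^{1-\gamma^2/2}$. Changing measure to the law in which the block contains no hidden bit,
$$\mathbb P(\hat b=b^*,\,L_{b^*}\le V)=\frac1{\lfloor n/k\rfloor}\sum_{b\in\text{block }i}\mathbb E_{\rm null}\big[L_b\,\mathbf 1\{\hat b=b,\,L_b\le V\}\big]\le\frac V{\lfloor n/k\rfloor}\to0 .$$
By (14) and (15), $\log L_{b^*}$ has mean $Td\le(1-\gamma^2)\log(n/k)$ and variance $O(\log(n/k))$. Chebyshev's inequality gives $\mathbb P(L_{b^*}>V)\to0$. Hence $\mathbb E\beta\to0$.

We now bound the last term of (13). The functions
$$\psi_U(x)=\prod_{b\in U}\frac{\bar x_b-\tau}{\sqrt{\tau\bar\tau}},\qquad U\subseteq S,$$
are orthonormal under $E_*$. The coefficients $h_U=E_*[h\psi_U]$ thus satisfy $\sum_Uh_U^2\le1$. The density of $E^J_y$ with respect to $E_*$ is $\prod_{b\in J}(1+\sigma_y\psi_{\{b\}})$, so
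$$E_y^Jh-E_*h=\sum_{\emptyset\ne U\subseteq J}\sigma_y^{|U|}h_U .$$

Condition on the data and on the internal randomness of the procedure, which fixes $h$. The probability that $U\subseteq J$ is $\prod_{b\in U}\xi_b$ if the bits of $U$ lie in distinct blocks, and is $0$ otherwise. By the triangle and Cauchy–Schwarz inequalities, the conditional mean of $|E^J_yh-E_*h|$ is at most
$$\Big(\prod_{i=1}^k(1+\sigma_y^2\beta_i)-1\Big)^{1/2}\le\big(e^{k\sigma_y^2\beta}-1\big)^{1/2}\le\Big(\beta\,\big(e^{k\sigma_y^2}-1\big)\Big)^{1/2}.$$
By (15) and Jensen's inequality, $\mathbb E|E_y^Jh-E_*h|\to0$ for $y=0,1$. By (13), the event of the theorem forces $\sum_y|E_y^Jh-E_*h|\ge\gamma\eta/4$. Markov's inequality concludes. Q.E.D.

**Corollary 4.2.** *Fix $\pi,\gamma\in(0,1)$, $\alpha_0\ge0$ and $\varepsilon_0>0$. Let $\eta$ be small enough, and put $\alpha=\alpha_0\eta$ and $\varepsilon=\varepsilon_0\eta$. In a suitable model of the above form, any procedure that reads $T\le(1-\gamma)k\log(n/k)/\mathcal R^*$ instants achieves (10) with probability tending to $0$ as $n/k\to\infty$.*

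**Proof.** By (3), $\mathcal R^*\ge\mathcal E/2>0$. By homogeneity, one value of $\omega$ satisfies $\mathcal R_\omega(\alpha,\eta+\omega\varepsilon)\le(1+\gamma)\mathcal R^*$ for all $\eta$. When $\alpha_J=\alpha$, (10) implies $C_\omega(h)\le C_\omega^+(J)+\eta+\omega\varepsilon$. Apply Theorem 4.1 with tolerance $\eta+\omega\varepsilon$ and with $\gamma^2$ in place of $\gamma$. Q.E.D.

Conversely, take $N=k/n$ and a small $\gamma$ in Theorems 3.1 and 3.2. As $n/k\to\infty$, they succeed with probability tending to $1$, on every distribution, once the number of instants exceeds
$$\frac{k\log(n/k)}{\mathcal R_\omega(\alpha,\eta)}\qquad\text{and}\qquad\frac{k\log(n/k)}{\mathcal R^*},$$
respectively, by any fixed factor larger than $1$. These are therefore the exact worst-case thresholds as $\eta\to0$.

## 5 Discussion

The number of instants needed to match a signature can be bounded without reference to how often the other factors activate it. The case $\phi=1/2$ gives a simple reading. There $\bar\pi C_\omega$ is the probability of misclassification, and the optimal worst-case excess error over the signature is, to first order, $k\log_2(n/k)/T$. Algorithm 1 attains it in one pass.

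The results have three limits. First, the leading constant is proved optimal when $n/k\to\infty$ and then $\eta\to0$ with $\alpha/\eta$ fixed; the upper bounds need no such limit. Second, this constant is attained by a randomized identificator, while the deterministic graph of Theorem 3.3 pays a constant factor and an additional term $\log T$. Third, when several bits of $J$ lie outside the signature, the defect $\alpha_J$ can exceed the probability that $J$ misses an activation.

# Appendices

## A Properties

**Cost and purity.** The equivalence follows from $\omega-C_\omega(h)=\omega\mu_h-\nu_h$. If $C=C_\omega(h)<\omega$, then $\nu_h=C-\omega\bar\mu_h\le C\mu_h$ and $\omega\bar\mu_h\le C$. This gives (2).

**Size of the rate.** For $t>0$, the inequalities $\tanh(t/2)\le t/2$ and $e^t\ge1+t$ give
$$1+\frac t2\le\frac t{1-e^{-t}}\le1+t .\tag{16}$$
At $t=\log(1+\rho)$ this yields $\Lambda/2\le\log(1+\rho)/\phi\le\Lambda$.

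Put $p_*=H/(A+B)=\phi H/(A+\phi H)\in(0,1]$. Then
$$A=\phi(A+B)(1-p_*),\qquad B=\bar\phi(A+B)(1+\rho p_*).\tag{17}$$
So $\partial_B\Psi=\log(1+\rho p_*)$. Since the rate vanishes at $H=0$,
$$\mathcal R_\omega(\alpha,\eta)=\int_0^HF(x)\,dx,\qquad F(x)=\log\Big(1+\rho\,\frac{\phi x}{A+\phi x}\Big).$$
For $0\le y\le1$ we have $y\log(1+\rho)\le\log(1+\rho y)\le\rho y$. Thus, on $(0,H]$,
$$\frac{\phi\Lambda}2\cdot\frac{\phi x}{A+\phi H}\le F(x)\le\frac{\rho\phi H}{A+\phi H},$$
and integration gives (3). The function $F$ is concave and nonnegative on $(0,\infty)$, so $F(tx)\ge tF(x)$. This gives (4).

**Tuning.** We have $\zeta\le\theta\Lambda\le1/6$, so all the numbers in (5) are positive.

By concavity, $\theta\log(1+q)\ge x:=(1-\zeta)\theta\lambda$, and $x\le\zeta$. Hence $1-e^{-x}\ge x/(1+x)\ge(1-\zeta)x\ge a$. This is the first inequality of (6).

Next, $a+a/\rho=a/\phi\le\zeta$, so $(1+a)(1-\zeta)\le1-a/\rho$. With $\log(1+a)\ge a/(1+a)$, this gives
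$$\theta pl=\frac{\log(1+a)}{(1-\zeta)\rho}\ge\frac{a/\rho}{1-a/\rho}.$$
The second inequality of (6) follows from $e^{-y}\le1/(1+y)$.

For the third, $a\le\theta\rho p\le\rho\theta\kappa\le\rho\chi$. Also $1-p\ge\theta$, so $\theta\kappa\le\theta\log(1/\theta)\le1/e<\log2$, and $\chi\le1$.

We turn to (7). Write $\mathcal R=\mathcal R_\omega(\alpha,\eta)$ and $\lambda_*=\log(1+\rho p_*)$. The function $x\mapsto B\log(1+\rho x)+A\log(1-x)$ is concave, its second term being absent if $A=0$. It vanishes at $0$ and equals $\mathcal R$ at $p_*$, by (17). Since $p=(1-\theta)p_*$,
$$B\lambda-A\kappa\ge(1-\theta)\mathcal R .\tag{18}$$
Again by (17), $\mathcal R=U_0+U_1$ with
$$U_0=B\big(e^{-\lambda_*}-1+\lambda_*\big),\qquad U_1=\phi(A+B)\big(\bar p_*\log\bar p_*+p_*\big).$$
By (16), $U_0\ge B\lambda_*^2/(2+\lambda_*)\ge B\lambda_*^2/\Lambda$. The inequalities $\bar x\log\bar x+x\ge x^2/2$ and $\log(1+x)\le x/\sqrt{1+x}$ give
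$$U_1\ge\phi(A+B)p_*^2/2\ge B\lambda_*^2/(2\rho).$$
Therefore
$$B\lambda^2/\phi\le B\lambda_*^2(1+1/\rho)\le\Lambda U_0+2U_1\le\Lambda\mathcal R .\tag{19}$$
If $A>0$, then $U_1=A(e^{\kappa_*}-1-\kappa_*)$ with $\kappa_*=-\log\bar p_*\ge\kappa$. Comparing power series,
$$A(\chi-\theta\kappa)\le\theta^2A(e^\kappa-1-\kappa)\le\theta^2\mathcal R .\tag{20}$$
This also holds if $A=0$. Combining (18), (19) and (20),
$$aB-\chi A=\theta(B\lambda-A\kappa)-\frac{2\theta^2B\lambda^2}\phi-A(\chi-\theta\kappa)\ge\theta\mathcal R\,(1-2\theta-2\theta\Lambda).$$
Since $\Lambda\ge2$, the last factor is at least $1-3\theta\Lambda=1-\gamma$.

**Deviation.** The variance is at most $m$, so Bernstein's inequality [16] reads
$$\mathbb P(|\hat m-m|>t)\le2\exp\Big(-\frac{Tt^2}{2m+2t/3}\Big).$$
For $t=\xi m+z$ we have $2m+2t/3\le3t/\xi$ and $t\ge z$. This gives (8).

**Pair of vertices.** Write $P(g)=\nu_g$ and $Q(g)=\omega\mu_g$, so that $C_\omega(v)=P(v)+Q(\bar v)$. Let $\hat P(g)$ and $\hat Q(g)$ be the averages of $\bar Y_tg(X_t)/\bar\pi$ and $\omega Y_tg(X_t)/\pi$. Choose
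$$v_1\in\arg\min_{v\in\mathcal V}\ \hat P(v)+(1+3\xi)\hat Q(\bar v),\qquad v_2\in\arg\max_{v\in\mathcal V}\ K(v),$$
where $K(v)=\hat P(v_1\bar v)-2\hat Q(\bar v)$. By (8), outside an event of the stated probability, every $g=v(1-v')$ with $v,v'\in\mathcal V$ satisfies
$$|\hat P(g)-P(g)|\le\xi P(g)+z,\qquad|\hat Q(g)-Q(g)|\le\xi Q(g)+z .$$

Fix $v\in\mathcal V$ and put $x=P(v_1\bar v)$, $y=P(v\bar v_1)$, $m=Q(\bar v)$ and $m_1=Q(\bar v_1)$. We have $(1+3\xi)(1-\xi)\ge1+\xi$ and $(1+3\xi)(1+\xi)\le1+5\xi$. The choice of $v_1$ therefore gives
$$(1-\xi)x-(1+\xi)y+(1+\xi)m_1-(1+5\xi)m\le6z .$$
Since $C_\omega(v_1)-C_\omega(v)=x-y+m_1-m$, it follows that
$$C_\omega(v_1)-C_\omega(v)\le2\xi x+4\xi m+6z .\tag{21}$$

Let $G=C_\omega(v_1)-C_\omega(v_1v_2)$. Then $G\ge P(v_1\bar v_2)-Q(\bar v_2)$. As $2(1-\xi)\ge1+\xi$, we get $K(v_2)\le(1+\xi)G+3z$. On the other hand,
$$K(v_2)\ge K(1)=0,\qquad K(v_2)\ge K(v)\ge(1-\xi)x-2(1+\xi)m-3z.$$
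Using $\xi\le1/4$, we deduce
$$G\ge\max(0,\,x/2-2m)-6z\ge2\xi x-8\xi m-6z .$$
Subtracting this from (21) gives $C_\omega(v_1v_2)\le C_\omega(v)+12\xi m+12z$, which is (9).
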